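\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SatA}{\mathrm{Sat}_{\forall}}
\newcommand{\SatEA}{\mathrm{Sat}_{\exists\forall}}
\newcommand{\HAck}{\mathrm{HAck}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\halt}{\mathtt{halt}}
\newcommand{\lm}{{\triangleleft}}
\newcommand{\rmk}{{\triangleright}}

\begin{document}
\title{Which Terms Make the Universal Fragment of Presburger Arithmetic with Unary Uninterpreted Predicates Undecidable?}
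\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satisfiability is undecidable for universal sentences of Presburger arithmetic with an uninterpreted unary predicate. We determine exactly which terms are responsible. Fix a finite set $F$ of Presburger terms other than numerals and variables, and consider sentences over $\Nat$ built from the order, numerals, the terms in $F$, and uninterpreted unary predicates.

Apart from the classical case in which $F$ contains only translations $x+c$, the universal fragment is decidable if and only if the following holds: all terms have the form $ax+c$ with $a\geq2$, the slopes $a$ generate a cyclic group with generator $b>1$, and some orbit of the map $\xi\mapsto b\xi$ avoids, modulo $1$, the open interval spanned by the numbers $c/(a-1)$. For instance, $\{4x+2,\,8x+9\}$ gives a decidable fragment and $\{4x+2,\,8x+10\}$ does not. The criterion is effective. When it fails, Horn clauses with one predicate are already undecidable. When it holds, even the $\exists^*\forall^*$-fragment is decidable, and it is complete for hyper-Ackermannian time.

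We also classify the same sets of terms over the reals, and we derive a decidable quantified logic for binary heaps stored in arrays.
\end{abstract}

\section{Introduction}

In 1957 Putnam \cite{Putnam} showed that Presburger arithmetic does not remain decidable when an uninterpreted unary predicate is added. Downey \cite{Downey} and Halpern \cite{Halpern} later sharpened this result. In contrast, B\"uchi's theorem \cite{Buchi} yields decidability if arithmetic is confined to the order and to terms $x+c$. With unrestricted quantification there is little room between the two results. Robinson \cite{Robinson} showed in 1958 that the monadic theory of successor becomes undecidable with the single term $2x$. Elgot and Rabin \cite{ElgotRabin}, Siefkes \cite{Siefkes}, and Thomas \cite{Thomas75} extended this to large classes of functions.

Automated reasoning is mostly concerned with clause sets, that is, with universal sentences. Horbach, Voigt, and Weidenbach \cite{HVW} proved that these are undecidable as well, noted that this can also be extracted from Downey's encoding, and drew consequences for logics used in verification. Their encoding uses the order together with terms such as $x+1$, $2x$, and $6x+y$. Decidable fragments like those of \cite{BMS,HVWsli,Voigt} never multiply a universally quantified variable by a constant. This leaves open which terms a universal sentence can afford.

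We answer this question for every finite set $F$ of terms, with the order and all numerals available. Numerals and variables are not counted as members of $F$. Call a nonempty set $F$ \emph{tree-like} if
\begin{enumerate}[label=(\roman*)]
\item all its terms have the form $ax+c$ with $a\geq2$,
\item the slopes $a$ generate a cyclic multiplicative group, with generator $b>1$, and
\item there is a real $\xi$ with $b^n\xi\notin(\alpha,\beta)+\Int$ for all $n\geq0$, where $\alpha$ and $\beta$ are the least and the greatest of the numbers $c/(a-1)$.
\end{enumerate}
Our main result, Theorem~\ref{thm:main}, is a trichotomy. Sets of translations fall under B\"uchi's theorem. For tree-like sets, satisfiability of $\exists^*\forall^*$-sentences is decidable and complete for hyper-Ackermannian time, and the universal fragment is already non-elementary. For every other set, universal Horn sentences with a single unary predicate are undecidable. Table~\ref{tab:examples} gives examples.

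\begin{table}[t]
\centering
\begin{tabular}{l|cccl}
$F$ & $b$ & $(\alpha,\beta)$ & $\xi$ & universal fragment\\ \hline
$2x$ & $2$ & empty & any & decidable\\
$2x+1,\ 2x+2$ & $2$ & $(1,2)$ & $0$ & decidable\\
$4x+1,\ 4x+4$ & $4$ & $(1/3,4/3)$ & $1/3$ & decidable\\
$4x+1,\ 4x+4,\ 2x+1$ & $2$ & $(1/3,4/3)$ & none & undecidable\\
$4x+2,\ 8x+9$ & $2$ & $(2/3,9/7)$ & $1/3$ & decidable\\
$4x+2,\ 8x+10$ & $2$ & $(2/3,10/7)$ & none & undecidable\\
$2x,\ 3x+1$ & none & & & undecidable
\end{tabular}
\caption{Some instances of the classification.}\label{tab:examples}
\end{table}

Section~\ref{sec:undec} treats the undecidable cases. In most of them we find an existential definition of the successor and then store configurations in segments of exponentially growing length, as in \cite{HVW}. Multiplicatively independent slopes need another method. There we store counters as points that move under an irrational rotation, an idea familiar from timed automata with irrational constants \cite{Miller}. Our rotations are inexact, and the simulation has to cope with the error.

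Section~\ref{sec:dec} treats the tree-like cases. The basic example is $\{2x+1,2x+2\}$, the infinite binary tree with its breadth-first order. Without the order, Rabin's theorem \cite{Rabin} applies. With it, the monadic theory is undecidable. Thomas \cite{Thomas92} obtained decidability for the tree with level comparisons by restricting sets to chains. We keep arbitrary sets and restrict the first-order prefix instead. We turn a sentence into a well-structured transition system \cite{FS}, which is then analyzed in the way known for channel machines with insertion errors \cite{BMOSW,OW}. A number $\xi$ as in (iii) embeds any other tree-like fragment into such a tree. Orbits that avoid an interval are studied in the theory of open dynamical systems, see \cite{GS}, but we need no results from there.

Section~\ref{sec:class} proves the lower bounds, assembles the classification, and carries it over to the reals. Section~\ref{sec:verif} discusses arrays.

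\section{Preliminaries}

\subsection{Fragments given by a set of terms}

An \emph{operation} is a function $a_1x_1+\dots+a_nx_n+c$ other than the identity, with integers $n\geq1$, $a_i\geq1$, and $c\geq0$. Every Presburger term denotes a numeral, a variable, or an operation. An operation is a \emph{sum} if $n\geq2$, a \emph{translation} if it is $x+c$, and a \emph{dilation} if it is $ax+c$ with $a\geq2$.

Let $F$ be a finite set of operations. \emph{$F$-formulas} are first-order formulas over $=$, $<$, all numerals, function symbols for the members of $F$, and uninterpreted unary predicates. Function symbols may be nested. The domain is $\Nat$ unless stated otherwise. We write $\SatA(F)$ and $\SatEA(F)$ for the satisfiability problems of $F$-sentences with prefix $\forall^*$ and $\exists^*\forall^*$, respectively.

Variables in clauses are universally quantified, and a conjunction in a conclusion abbreviates several clauses. A clause is \emph{Horn} if it has at most one positive uninterpreted literal. In a set of Horn clauses, those with exactly one such literal have a least model. We call it the \emph{least interpretation} of the set. The set is satisfiable if and only if its least interpretation satisfies the remaining clauses too.

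\subsection{Holes and survivors}

We write a dilation $w$ in the form
\begin{equation}\label{eq:dil}
w(x)=a_wx+(a_w-1)\theta_w .
\end{equation}
A composition $v\circ w$ of dilations has slope $a_va_w$ and constant part $(a_v-1)\theta_v+a_v(a_w-1)\theta_w$. The two weights add up to $a_va_w-1$, so $\theta_{v\circ w}$ lies between $\theta_v$ and $\theta_w$.

Let $F$ be a nonempty finite set of dilations, and put $\alpha:=\min_{f\in F}\theta_f$ and $\beta:=\max_{f\in F}\theta_f$. The slopes generate a free abelian subgroup of $\Rat_{>0}$. If this group is not cyclic, then there are two slopes $a,a'$ with $\log_aa'$ irrational. If it is cyclic, its generator $b>1$ is a rational with an integer power, and hence an integer. In this case we call the open set $(\alpha,\beta)+\Int$ the \emph{hole}. A real $\xi$ is a \emph{survivor} if no $b^n\xi$ with $n\geq0$ lies in the hole. Thus $F$ is tree-like if and only if the group is cyclic and there is a survivor.

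\begin{lemma}\label{lem:rational}
Let $Q$ be a common denominator of $\alpha$ and $\beta$. If there is a survivor, then there is a rational one with denominator $Q$ or $b^m-1$, where $1\leq m\leq Q$. In particular, it is decidable whether $F$ is tree-like.
\end{lemma}
\begin{proof}
Let $\xi$ be a survivor. Every $b^n\xi$ is one too, so we may assume that none of these numbers is a multiple of $1/Q$. Let $G_n$ be the closed interval between two consecutive multiples of $1/Q$ that contains $b^n\xi$. The interior of $G_n$ misses the hole. Since the hole is open, so does $G_n$. Moreover, $G_{n+1}\subseteq bG_n$.

There are $n$, $z\in\Int$, and $1\leq m\leq Q$ with $G_{n+m}=G_n+z$. The map $x\mapsto(x+z)/b^m$ sends $G_n$ into itself, so its fixed point $\zeta=z/(b^m-1)$ lies in $G_n$. Now $b^m\zeta=\zeta+z\in G_{n+m}$, whence $b^i\zeta\in G_{n+i}$ for $0\leq i\leq m$. As the orbit of $\zeta$ has period $m$ modulo $1$, $\zeta$ is a survivor. Modulo $1$ there are finitely many candidates to test, each with a finite orbit.
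\end{proof}

\subsection{Subwords and faulty channel machines}

A sequence $c_0,c_1,\ldots$ in a quasi-order is \emph{bad} if there are no $i<j$ with $c_i\leq c_j$. We order the words over a finite alphabet by the scattered subword relation. By Higman's lemma \cite{Higman}, every bad sequence of words is finite.

The class $\HAck$ consists of the problems decidable in time $\mathsf F_{\omega^\omega}(p(n))$ for some multiply recursive $p$, where $\mathsf F_{\omega^\omega}$ is the function at level $\omega^\omega$ of the fast-growing hierarchy. The class does not change if an elementary function is applied to the time bound, and hardness refers to multiply recursive reductions \cite{Schmitz}.

\begin{proposition}[Length Function Theorem \cite{SS}, see also \cite{Schmitz}]\label{prop:length}
Let $g(x)=2^x$. There is a multiply recursive $p$ such that every bad sequence of words $w_0,w_1,\ldots$ over at most $n$ letters with $|w_i|<g^i(n)$ has length at most $\mathsf F_{\omega^\omega}(p(n))$.
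\end{proposition}

An \emph{insertion channel machine} has a finite nondeterministic control and finitely many channels, which hold words and are initially empty. Every transition carries one of three instructions. The instruction $\kappa!m$ appends the letter $m$ to channel $\kappa$. The test $\kappa=\emptyset$ is enabled only if $\kappa$ is empty. The instruction $\kappa?m$ is always enabled: it may remove the first letter of $\kappa$ if this letter is $m$, and it may leave all channels unchanged.

\begin{proposition}\label{prop:channel}
For insertion channel machines, the existence of an infinite run cannot be decided in elementary time, and reachability of a control state is $\HAck$-hard.
\end{proposition}
The first part is Theorem~4.1 in \cite{BMOSW}. The second is the lower bound for lossy channel systems \cite{CS,Schmitz}, transferred by running the system backwards (see \cite{OW} and Section~2 of \cite{BMOSW}).

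\section{Encoding computations by Horn clauses}\label{sec:undec}

\subsection{The layout of the encodings}

Fix a dilation $f$ that is given by a term over $F$, and a number $t_0\geq1$. We call the interval $[f^m(t_0),f^{m+1}(t_0))$ \emph{row $m$}. The function $f$ maps each row injectively into the next. Our encodings store the $n$-th configuration of a computation in row $nK$ and pass to the next one with $h:=f^K$. The constant $K$ can be chosen after the number of predicates is known. The unused rows then allow us to merge all predicates into one.

\begin{lemma}\label{lem:one}
Let $\Phi$ be a set of Horn clauses with predicates $P_1,\dots,P_s$, and let $K\geq2s+3$. Assume that in the least interpretation of $\Phi$ all predicates are contained in the rows whose number is divisible by $K$. Replace every atom $P_i(t)$ by
$P(t)\wedge P(f(t))\wedge P(f^{2i+1}(t))$.
The result is an equisatisfiable set of Horn clauses.
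\end{lemma}
\begin{proof}
A model of the new set gives a model of $\Phi$ by reading the replacement as a definition. Conversely, suppose the least interpretation satisfies $\Phi$. Let $P$ consist of $x$, $f(x)$, and $f^{2i+1}(x)$ for all $i$ and all $x\in P_i$. These numbers lie in rows congruent to $0,1,3,5,\dots,2s+1$ modulo $K$. Hence $P(x)\wedge P(f(x))$ forces $x$ into a row divisible by $K$. For such $x$ we have $P(f^{2i+1}(x))$ if and only if $x\in P_i$. So the replacement defines exactly $P_i$.
\end{proof}

\subsection{An encoding that uses the successor}\label{sec:succ}

We say that $F$ \emph{defines the successor} if there are a number $x_0$ and an existentially quantified conjunction $\sigma(x,y)$ of arithmetic $F$-atoms such that $\sigma(x,y)$ implies $y=x+1$, and $\sigma(x,x+1)$ holds for all $x\geq x_0$.

\begin{lemma}\label{lem:succ}
If $F$ defines the successor and some term over $F$ is a dilation $f$, then $\SatA(F)$ is $\Pi^0_1$-hard for Horn clauses with one predicate.
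\end{lemma}
\begin{proof}
Let $\Sigma$ be an alphabet containing $\lm$, $\rmk$, and $\halt$, and let $\delta:\Sigma^2\to\Sigma\setminus\{\lm,\rmk\}$. Put $w_0:=\lm\rmk$. If $w_n=s_0\cdots s_{n+1}$, put
\[ w_{n+1}:=\lm\,\delta(s_0,s_1)\cdots\delta(s_n,s_{n+1})\,\rmk . \]
It is $\Sigma^0_1$-hard to decide whether $\halt$ occurs in some $w_n$. Indeed, a Turing machine on the blank tape is a cellular automaton of radius one started with a single non-blank cell. Let $\delta(\lm,\rmk)$ be this cell, and otherwise treat the end markers as blanks. One step of the automaton takes two rounds: $\delta$ first forms pairs of neighboring cells and then applies the local rule to overlapping pairs.

Let $t_0\geq\max(x_0,2)$ and let $A$ be the slope of $h$. We use $C_s$ for positions holding the letter $s$, $G$ for the gaps between letters, and $L_s$ for positions whose nearest letter to the left is $s$. The clauses are $C_\lm(t_0)$, $C_\rmk(t_0+1)$, $\neg C_\halt(x)$, and, for all $s\neq\rmk$ and all $s'$,
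\begin{align*}
C_s(x)&\to L_s(x+1), & L_s(x)\wedge G(x)&\to L_s(x+1),\\
C_\lm(x)&\to C_\lm(h(x)), & C_\rmk(x)&\to C_\rmk(h(x)+1),\\
C_s(x)&\to\textstyle\bigwedge_{0<j<A}G(h(x)+j), & G(x)&\to\textstyle\bigwedge_{0\leq j<A}G(h(x)+j),\\
L_s(x)\wedge C_{s'}(x)&\to C_{\delta(s,s')}(h(x)).
\end{align*}
Put $z_0:=t_0+1$, $z_{n+1}:=h(z_n)+1$, and $J_n:=[h^n(t_0),z_n]$. Since $h(x+1)=h(x)+A$, induction on $n$ gives the following description of the least interpretation. Each point of $J_n$ belongs to exactly one of $G$ and the sets $C_s$. The letters in $J_n$ spell $w_n$, with the markers at the two ends. The $L_s$ have their intended meaning in $J_n$, and no predicate holds outside $\bigcup_nJ_n$. So the clauses are satisfiable if and only if $\halt$ never occurs.

We remove each non-ground occurrence of $+1$ by means of a new variable and a premise $\sigma$. The quantifiers of $\sigma$ then become universal, and the least interpretation is unchanged because $t_0\geq x_0$. Finally, $z_n+1\leq h^n(f(t_0))$ by induction, using $f(t_0)\geq t_0+2$. Thus $J_n$ lies in row $nK$, and Lemma~\ref{lem:one} applies for large $K$.
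\end{proof}

\subsection{Defining the successor}

\begin{lemma}\label{lem:define}
In each of the following cases $F$ defines the successor and some term over $F$ is a dilation:
\begin{enumerate}[label=(\alph*)]
\item $F$ contains a sum;
\item $F$ contains a translation and a dilation;
\item $F$ is a nonempty set of dilations whose slopes generate a cyclic group, and there is no survivor.
\end{enumerate}
\end{lemma}
\begin{proof}
To define the successor it suffices to find an existentially quantified conjunction $\nu(x,y)$ of atoms with two properties: $\nu(x,y)$ implies $\nu(x+1,y+1)$, and the differences $y-x$ of its solutions have a maximum $k\geq1$. For then we can take
\[ \sigma(x,y_1):=\exists y_2\ldots y_k.\;x<y_1<\dots<y_k\;\wedge\;\nu(x,y_k). \]

In case (a), let $u=a_1x_1+a_2x_2+\cdots$ be the sum. Then $u(x,x,0,\dots,0)$ is a dilation, and $u(y,0,0,\dots,0)=u(x,a_1,0,\dots,0)$ says that $y=x+a_2$. In case (b) we use $y=x+c$.

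In case (c), the open intervals $b^{-j}(z+\alpha,z+\beta)$ with $j\in\Nat$ and $z\in\Int$ cover $\Real$. In particular, $\alpha<\beta$. Since $\Real$ is connected, any two of these intervals are linked by a finite chain in which consecutive intervals meet. Take such a chain
\[ U_i=b^{-j_i}(z_i+\alpha,\,z_i+\beta)\quad(0\leq i\leq m),\qquad j_0=j_m=0,\quad z_m=z_0+1 . \]
After shifting the chain by a large integer, all $z_i$ are nonnegative.

The slopes in $F$ are powers of $b$ whose exponents have greatest common divisor $1$. So every sufficiently large power of $b$ is the slope of a composition of members of $F$. Choose $e$ and compositions $w_i$ of slope $b^{e-j_i}$. By iterating two members of $F$ we also obtain terms $\ell$ and $r$ with $\theta_\ell=\alpha$, $\theta_r=\beta$, and a common slope $A$ that is as large as we wish. Let
\[ \nu(x_0,x_m):=\exists x_1\ldots x_{m-1}.\;\bigwedge_{i<m}w_{i+1}(\ell(x_{i+1}))<w_i(r(x_i)). \]
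As $A\to\infty$, the numbers $w_i(\ell(z_i))/(Ab^e)$ and $w_i(r(z_i))/(Ab^e)$ tend to the left and the right end of $U_i$. The left end of $U_{i+1}$ is strictly smaller than the right end of $U_i$. Hence we can fix $A$ so that the $z_i$ witness $\nu(z_0,z_0+1)$.

The $i$-th conjunct is equivalent to $b^{-j_{i+1}}x_{i+1}-b^{-j_i}x_i<\gamma_i$ for some constant $\gamma_i$. Adding these inequalities bounds $x_m-x_0$ from above. Moreover, they are preserved when each $x_i$ is increased by $b^{j_i}$. So $\nu$ has both properties.
\end{proof}

For example, if $f(x)=4x+2$ and $g(x)=8x+10$, then $\exists z.\,f(z)=g(x)\wedge f(f(y))=g(z)$ is equivalent to $y=x+1$.

\subsection{An encoding that uses independent slopes}\label{sec:rot}

Now let $f,g\in F$ be dilations with slopes $a,a'$ such that $\mu:=\log_aa'$ is irrational. We may assume $\Delta:=\theta_g-\theta_f\geq0$. For $x\geq1$ put $\lg x:=\log_a(x+\theta_f)$, and call the class of $\lg x$ in the circle $\Real/\Int$ the \emph{position} of $x$. The function $f$ preserves positions. Every composition $w$ of copies of $f$ and $g$ has $0\leq\theta_w-\theta_f\leq\Delta$, so (\ref{eq:dil}) gives
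\begin{equation}\label{eq:error}
\lg w(x)=\lg x+\log_aa_w+e\qquad\text{with}\quad0\leq e\leq\log_a\Bigl(1+\frac{\Delta}{x+\theta_f}\Bigr).
\end{equation}
Thus $g$ rotates the circle by roughly $\mu$, and the bound on the total error does not depend on the number of rotations.

On a single row, $\lg$ is increasing and varies by less than $1$. Hence for $l,m,r$ in one row the formula
\[ l\leq m\leq r\;\vee\;\bigl(r<l\wedge(l\leq m\vee m\leq r)\bigr) \]
says that the position of $m$ lies on the closed arc leading from that of $l$ to that of $r$. We then call $(l,m,r)$ \emph{aligned}.

The idea is to store a counter value $c$ as a triple in which $m$ is about $c\mu$ ahead of a short arc. Alignment serves as the test for zero. The test can fail for large $c$, so a clock with a slightly longer arc aborts the simulation before this happens. We then start again with shorter arcs.

\begin{lemma}\label{lem:rot}
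If $F$ contains two dilations whose slopes $a,a'$ have irrational $\log_aa'$, then $\SatA(F)$ is $\Pi^0_1$-hard for Horn clauses with one predicate.
\end{lemma}
\begin{proof}
\emph{The arcs.} For $0\leq j\leq4$ let $u_j:=f^{3j}\circ g\circ f^{12-3j}$. Given $t$, put
\[ X_j:=u_j(t)+\theta_f=a^{12}a'(t+\theta_f)+a^{3j}(a'-1)\Delta,\qquad p_j:=\log_aX_j,\qquad\eta:=\log_a(1+\Delta/X_0). \]
Choose $t_0\geq1$ such that $\Delta\leq X_0$ and $X_4<2X_0$ for all $t\geq t_0$. Since $X_{j+1}-X_j\geq7\Delta$, we get $X_{j+1}/X_j\geq1+3\Delta/X_0\geq(1+\Delta/X_0)^2$. Therefore
\begin{equation}\label{eq:gaps}
p_{j+1}-p_j\geq2\eta,\qquad p_4-p_0<1,\qquad p_4-p_0\to0\ \text{ as }t\to\infty .
\end{equation}

\emph{A register machine.} Consider a deterministic machine with finite control and registers $x_1,\dots,x_9$, all initially $t_0$. At time $n$ the registers lie in row $nK$, which begins at $t=h^n(t_0)$. A step is selected by the control state $q$ and the order type $\chi$ of the registers. It enters a state $q'$ and assigns to each $x_i$ a value $s_i$, which is $x_i$, or $g(x_i)$, or one of the $u_j(t)$. In the second case we say that $x_i$ is \emph{rotated}. Then $f$ is applied to each value until it lies in row $(n+1)K$.

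Let $K$ be so large that $g(x)$ and all $u_j(x)$ are at most $f^K(x)$ for $x\geq1$. Then each $s_i$ needs a unique number $k_i\in\{0,\dots,K\}$ of applications of $f$. For every possible step and all $k_1,\dots,k_9\leq K$ we write the clause
\begin{multline*}
T_q(t)\wedge\chi(x_1,\dots,x_9)\wedge\bigwedge_i\Bigl(R_i(x_i)\;\wedge\;t\leq x_i<f(t)\;\wedge\;h(t)\leq f^{k_i}(s_i)<f(h(t))\Bigr)\\
\to\;T_{q'}(h(t))\wedge\bigwedge_iR_i(f^{k_i}(s_i)).
\end{multline*}
We add $T_{q_0}(t_0)$ for the initial state, all $R_i(t_0)$, and $\neg T_\halt(x)$. The least interpretation consists exactly of the configurations of the run, with the $n$-th in row $nK$. So the clauses are satisfiable if and only if the state $\halt$ is not reached. Lemma~\ref{lem:one} applies for large $K$.

\emph{The program.} Let $\cM$ be a two-counter machine started with both counters zero. Halting of such machines is $\Sigma^0_1$-complete \cite{Minsky}. We group the registers into three triples, one for each counter and one for the clock.

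The run is divided into phases. The first step of a phase loads $(u_1(t),u_2(t),u_3(t))$ into both counter triples and $(u_0(t),u_2(t),u_4(t))$ into the clock, and resets $\cM$ to its first instruction. Each further step simulates one instruction and rotates the middle register of the clock. An increment rotates the middle register of the counter. A decrement rotates its two outer registers. A counter is taken to be zero if its triple is aligned. If the clock is aligned after a simulated instruction, a new phase begins. If the simulation executes the halting instruction, we enter $\halt$.

\emph{All tests are correct.} Let $p_j$ and $\eta$ belong to the value of $t$ at the start of the phase. By (\ref{eq:error}), a register that was loaded with $u_j(t)$ and rotated $k$ times has position $p_j+k\mu+e$ with $e\in[0,\eta]$. The outer registers of the clock stay at exactly $p_0$ and $p_4$. So a counter with value $c$ is aligned if and only if
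\[ p_2+c\mu+e_2\in[p_1+e_1,\,p_3+e_3]+\Int , \]
where $e_1,e_2,e_3\in[0,\eta]$ are the current errors. By (\ref{eq:gaps}) this holds for $c=0$. Suppose it holds for some $c\geq1$. Then for every $e\in[0,\eta]$,
\[ p_2+c\mu+e\in[p_1-\eta,\,p_3+2\eta]+\Int\subseteq[p_0,p_4]+\Int . \]
Hence the clock is aligned after $c$ instructions. But a counter needs at least $c$ instructions to reach the value $c$, so the phase ends before this test is made. Thus every phase faithfully simulates an initial part of the run of $\cM$.

\emph{Phases become long enough.} Suppose that $\cM$ halts after $N$ instructions but $\halt$ is never entered. Then there are infinitely many phases, and each ends after $k$ instructions for some $1\leq k\leq N$. Alignment of the clock implies that $k\mu$ is within $p_4-p_0$ of an integer. As $\mu$ is irrational, this contradicts (\ref{eq:gaps}) in all late phases. So $\halt$ is reached if and only if $\cM$ halts.
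\end{proof}

\section{Tree-like sets of terms lead to decidability}\label{sec:dec}

\subsection{Trees with the breadth-first order}

For $d\geq2$ let $\cT_d$ be the structure with domain $\{1,\dots,d\}^*$, the root $\varepsilon$, the child functions $s_i(v)=vi$, and the \emph{breadth-first order} $<$, which compares nodes first by length and then lexicographically. The nodes of length $n$ form \emph{level $n$}. Note that $\cT_d$ is isomorphic to $\Nat$ with its order and the operations $dx+1,\dots,dx+d$.

We shall build a model level by level. A universal sentence cannot notice that subtrees have been left out. So if one level can be continued to a model, every subword of it can be continued too. The sentence can also relate nodes on distant levels, but the information needed for this turns out to be finite.

\begin{theorem}\label{thm:tree}
Given $d\geq2$ and an $\exists^*\forall^*$-sentence over $\cT_d$ with uninterpreted unary predicates, it is decidable whether the sentence is satisfiable. The problem is in $\HAck$.
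\end{theorem}
\begin{proof}
\emph{Normal form.} Take a new predicate $M$ with the clauses $M(s_i(x))\to M(x)$. For every existential variable $y$ take new predicates $C_y,M_y$ with the clauses
\begin{gather*}
M_y(\varepsilon),\qquad M_y(x)\to M(x),\qquad M_y(x)\to C_y(x)\vee\textstyle\bigvee_iM_y(s_i(x)),\\
C_y(x)\wedge C_y(x')\to x=x',
\end{gather*}
and quantify $y$ universally under the premise $C_y(y)$. If $M$ is finite, then a deepest node of $M_y$ lies in $C_y$, so $C_y$ is a singleton. Conversely, given witnesses, we can mark the paths leading to them. Hence the input is satisfiable if and only if the new universal sentence has a model with finite $M$. Since $M$ is closed under parents, it is finite as soon as it misses one level.

Using more universal variables, we replace the functions $s_i$ by their graphs $E_i$ and the constant $\varepsilon$ by a predicate $\Root$. We add $E_i(x,y)\to\neg\Root(y)$. A \emph{coloring} is an interpretation of the unary predicates in which the root satisfies $\Root$. We now have a relational universal sentence $\psi$ with, say, $k\geq2$ variables.

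A \emph{pattern} is an isomorphism type of a possibly empty structure with at most $k$ elements in the signature of $\psi$. It is \emph{forbidden} if it violates $\psi$. A coloring satisfies $\psi$ if and only if no set of nodes induces a forbidden pattern. For sets $X,Y$ of patterns, $X\oplus Y$ is the set of patterns obtained from the disjoint union of a member of $X$ and a member of $Y$ by placing the former before the latter in the order. Unions with more than $k$ elements are discarded.

\emph{Configurations.} Let $\Gamma$ be the finite set of complete $d$-ary trees with levels $0,\dots,k-1$ whose nodes are labeled with sets of unary predicates. We read a word $W\in\Gamma^*$ as a forest, ordered first by depth and then from left to right. Write $W\Rightarrow V$ if $V$ results from replacing each letter $\gamma$ of $W$ by $d$ letters $\gamma_1\cdots\gamma_d$, where $\gamma_i$ without its last level is the $i$-th immediate subtree of $\gamma$. For $0\leq r\leq k$ let $Y_r(W)$ be the set of patterns induced in $W$ by nodes of depth at least $r$. This set is monotone in $W$ for the subword order, and it is determined by the subwords of $W$ of length at most $k$.

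Given a coloring, let $W_n\in\Gamma^*$ be the forest formed by the levels $n,\dots,n+k-1$. Let $X_n$ be the set of patterns induced by nodes on levels less than $n$. Then $W_n\Rightarrow W_{n+1}$, and
\begin{equation}\label{eq:history}
X_{n+k+1}=\bigcup_{r=0}^kX_{n+r}\oplus Y_r(W_{n+1}).
\end{equation}
Indeed, a set of at most $k$ nodes misses one of the $k+1$ levels $n+r$ with $0\leq r\leq k$. No edge joins a node above this level to a node below it, and all nodes above it precede all nodes below it. This gives both inclusions.

A \emph{configuration} is any tuple $(W;X_0,\dots,X_k)$ of a word in $\Gamma^*$ and $k+1$ sets of patterns. Its successors are the tuples
\[ \Bigl(V;\;X_1,\dots,X_k,\;\bigcup_{r=0}^kX_r\oplus Y_r(V)\Bigr)\qquad\text{with }W\Rightarrow V . \]
A configuration is \emph{initial} if $W$ is a single tree whose root satisfies $\Root$, and each $X_r$ is the set of patterns on the levels less than $r$ of this tree. It is \emph{safe} if $X_k$ contains no forbidden pattern. It is \emph{unmarked} if no node of $W$ satisfies $M$. By (\ref{eq:history}), the infinite runs from initial configurations are exactly the sequences $(W_n;X_n,\dots,X_{n+k})$ that come from colorings. So we must decide whether some initial configuration has an infinite run of safe configurations that visits an unmarked one.

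\emph{Monotonicity.} Order configurations by the subword relation in the first component and by inclusion in the others. Coding $(X_0,\dots,X_k)$ as one extra letter turns bad sequences of configurations into bad sequences of words. Hence they are finite. We claim:
\begin{equation}\label{eq:mono}
\text{if $c\leq c'$ and $e'$ is a successor of $c'$, then $c$ has a successor $e\leq e'$.}
\end{equation}
To see this, embed the word of $c$ into that of $c'$, and keep from the word of $e'$ only the letters that replace letters in the image. The inclusions for the other components follow since $Y_r$ and $\oplus$ are monotone. Note also that the safe configurations and the unmarked configurations both form downward closed sets.

\emph{Infinite runs.} Let $D_0$ be the set of safe configurations, and let $D_{t+1}$ be the set of safe configurations with a successor in $D_t$. These sets decrease, and they are downward closed by (\ref{eq:mono}). Any choice of $c_t\in D_t\setminus D_{t+1}$ for $t=0,1,\ldots$ is therefore a bad sequence. So $D_{t+1}=D_t$ for some $t$. This set $D$ consists exactly of the configurations with an infinite safe run.

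We can compute $D$. For each fixed tuple $\bar X$ the language $\{W:(W;\bar X)\in D_t\}$ is effectively regular. This is trivial for $t=0$. For the induction step, a finite automaton that collects the subwords of length at most $k$ computes all $Y_r(V)$. So the words $V$ for which the displayed successor lies in $D_t$ form a regular language. Its preimage under the finite substitution $\Rightarrow$ is regular too. In particular, we can test whether $D_{t+1}=D_t$.

\emph{Reaching an unmarked configuration.} It remains to decide whether some run inside $D$ leads from an initial configuration to an unmarked one. Let $c_0,\dots,c_n$ be a shortest such run. If $c_i\leq c_j$ for some $i<j$, then by (\ref{eq:mono}) the part after $c_j$ can be imitated from $c_i$. The imitation stays in $D$ and ends in an unmarked configuration, contradicting minimality. So the run is a bad sequence. The runs from initial configurations that are bad sequences form a finitely branching forest with finitely many roots and no infinite branch. By K\"onig's lemma this forest is finite, and we search it.

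\emph{Complexity.} The numbers of letters and of tuples $\bar X$ are elementary in the input size. In the forward search the $t$-th word has length $d^t$. In the computation of $D$, each step multiplies the size of the nondeterministic automata by at most a factor $N$ that is elementary in the input size. Thus $c_t\in D_t\setminus D_{t+1}$ can be chosen with length at most exponential in $N^{t+2}$. Both kinds of bad sequences satisfy the hypothesis of Proposition~\ref{prop:length} for an $n$ that is elementary in the input size. The running time is elementary in the resulting bound.
\end{proof}

\subsection{From a survivor to a tree}

The orbit of a survivor cuts the real line into cells, and multiplication by $b$ stretches each cell over several others. This gives a tree. Because the cuts avoid the hole, every member of $F$ descends along a fixed path in this tree.

\begin{theorem}\label{thm:dec}
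If $F$ is tree-like, then $\SatEA(F)$ is in $\HAck$. This remains true if atoms $t\equiv r\pmod q$ with numerals $r$ and $q\geq1$ are allowed.
\end{theorem}
\begin{proof}
\emph{Cells.} If $\alpha<\beta$, let $H:=(\alpha,\beta)$ and let $\xi$ be a rational survivor (Lemma~\ref{lem:rational}). If $\alpha=\beta$, let $H:=\{\alpha\}$, and take $\xi:=0$ for $\alpha\notin\Int$ and $\xi:=1/(b+1)$ for $\alpha\in\Int$. In either case $\Lambda:=\{b^n\xi:n\geq0\}+\Int$ is a finite union of cosets of $\Int$, satisfies $b\Lambda\subseteq\Lambda$, and misses $H+\Int$.

Call the connected components of $\Real\setminus\Lambda$ \emph{cells}. The \emph{children} of a cell $J$ are the cells contained in $bJ$, from left to right. They fill $bJ\setminus\Lambda$, because both ends of $bJ$ lie in $\Lambda$. Consequently, the descendants of $J$ at depth $e$ are the cells contained in $b^eJ$.

For $x\in\Int$ let $\cell(x)$ be the cell containing $x+H$. Then $\cell(x+1)=\cell(x)+1$, so this map is strictly increasing. Let $f\in F$ have slope $a_f=b^e$ and let $\theta\in H$. By (\ref{eq:dil}),
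\[ \frac{f(x)+\theta}{a_f}=x+\frac{(a_f-1)\theta_f+\theta}{a_f}\in x+H . \]
Hence $\cell(f(x))$ is a descendant of $\cell(x)$ at depth $e$. Replacing $x$ by $x+1$ shifts the descendants at depth $i$ by $b^i$, and it shifts $\cell(f(x))$ by $b^e$. So the sequence of child numbers that leads from $\cell(x)$ to $\cell(f(x))$ does not depend on $x$.

\emph{The tree.} Fix $\lambda\in\Lambda$ with $\lambda>\beta$. Take a new root whose children are the cells in $(\lambda,b\lambda)$. Level $n+1$ of the resulting tree consists of the cells in $(b^n\lambda,b^{n+1}\lambda)$. So every cell to the right of $\lambda$ occurs exactly once, and the breadth-first order is the order of the real line. Let $d\geq2$ bound the numbers of children. Addressing nodes by child numbers embeds the tree into $\cT_d$ and preserves the order.

The integers whose cell lies to the right of $\lambda$ form a set $[x_0,\infty)\subseteq\Nat$, which is closed under $F$. We have thus embedded $[x_0,\infty)$ into $\cT_d$ in such a way that $<$ is preserved and each $f\in F$ becomes a fixed composition of child functions.

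Let $q$ be a common multiple of the moduli in the input. Label each cell with its class under shifts by $q\Int$, and use two more labels for the root and for the unused nodes of $\cT_d$. There are finitely many labels, and the label of a node determines those of its children. So a universal sentence with one predicate per label forces exactly this labeling. The label tells whether a node is some $\cell(x)$, and if so, it determines $x\bmod q$.

\emph{The translation.} By a finite case distinction for every variable, we restrict all quantifiers of the input to $[x_0,\infty)$. This keeps the prefix class. We evaluate ground terms. Arithmetic atoms with a numeral $c<x_0$ on one side now have fixed truth values, and we try all truth values for the atoms $P(c)$ with $c<x_0$. Finally, we relativize the quantifiers to the nodes $\cell(x)$, and replace numerals by nodes, members of $F$ by their compositions of child functions, and congruences by labels. This is an elementary reduction to Theorem~\ref{thm:tree}.
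\end{proof}

\section{The classification}\label{sec:class}

\subsection{On the complexity of the decidable fragments}

The use of Higman's lemma cannot be avoided, even for $F=\{2x\}$.

\begin{lemma}\label{lem:lower}
If $F$ contains a dilation, then $\SatA(F)$ is not decidable in elementary time, and $\SatEA(F)$ is $\HAck$-hard already for one existential quantifier.
\end{lemma}
\begin{proof}
Let $f\in F$ be a dilation with slope $a$. Put $t_n:=f^n(1)$, and let $y_n:=t_{n+1}-1$ be the last number in row $n$. We encode runs of an insertion channel machine. The atom $T_\tau(t_n)$ says that step $n$ takes the transition $\tau$. A letter $m$ that is written to $\kappa$ in step $j$ and is still present before step $n>j$ is represented by $M_{\kappa,m}(f^{n-j}(y_j))$. Since $f(y_j)=t_{j+2}-a<y_{j+1}$, older letters lie strictly further to the left in each row.

Abbreviate $T_\tau(t)\wedge t\leq x<f(t)$ by $\rho_\tau(t,x)$. We use the clause $\Last(y_0)$, the disjunction of the atoms $T_\tau(1)$ over all $\tau$ leaving the initial state, and
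\begin{align*}
&T_\tau(t)\to\textstyle\bigvee\{T_{\tau'}(f(t)):\tau'\text{ starts where }\tau\text{ ends}\},\\
&\rho_\tau(t,y)\wedge\Last(y)\wedge f(y)<z_1<\dots<z_{a-1}<f(f(t))\to\Last(z_{a-1}).
\end{align*}
Depending on the instruction of $\tau$, we add for all $\kappa,m,m'$
\begin{align*}
&\rho_\tau(t,y)\wedge\Last(y)\to M_{\kappa,m}(f(y)) &&\text{if it is }\kappa!m,\\
&\rho_\tau(t,x)\wedge M_{\kappa,m}(x)\to M_{\kappa,m}(f(x)) &&\text{if it is not }\kappa?m,\\
&\rho_\tau(t,x)\wedge M_{\kappa,m}(x)\wedge t\leq x'<x\wedge M_{\kappa,m'}(x')\to M_{\kappa,m}(f(x)) &&\text{if it is }\kappa?m,\\
&\rho_\tau(t,x)\to\neg M_{\kappa,m}(x) &&\text{if it is }\kappa=\emptyset.
\end{align*}
An infinite run gives a model: make exactly the atoms described above true, together with all $\Last(y_n)$.

Conversely, take any model. It provides a path $\tau_0,\tau_1,\ldots$ through the control graph with $T_{\tau_n}(t_n)$. By induction it satisfies all $\Last(y_n)$, since exactly $a-1$ numbers lie between $f(y_n)$ and $t_{n+2}$. Execute this path, letting $\kappa?m$ remove the first letter of $\kappa$ whenever that letter is $m$. By induction, the model contains the atom of every letter currently in a channel. Indeed, a new letter is covered by the first of the last four schemes, and a letter that is not removed is covered by the second or third. The fourth then shows that all emptiness tests succeed. So the clauses are satisfiable if and only if there is an infinite run.

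For reachability of a state, add a loop $\tau_\infty$ at this state with a read instruction, which is always enabled. Then add $\exists y\forall t.\bigwedge_{\tau\neq\tau_\infty}(T_\tau(t)\to t<y)$. The result is satisfiable if and only if some infinite run eventually takes only $\tau_\infty$, that is, if and only if the state is reachable. Both reductions take polynomial time, so Proposition~\ref{prop:channel} gives the claims.
\end{proof}

\subsection{The trichotomy over the natural numbers}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
Let $F$ be a finite set of operations.
\begin{enumerate}[label=(\alph*)]
\item If $F$ contains only translations, then $\SatEA(F)$ is decidable in elementary time.
\item If $F$ is tree-like, then $\SatEA(F)$ is $\HAck$-complete, and $\SatA(F)$ is decidable but not in elementary time.
\item In every other case $\SatA(F)$ is $\Pi^0_1$-complete, already for Horn clauses with a single uninterpreted unary predicate.
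\end{enumerate}
Given $F$, one can decide which case applies.
\end{theorem}
\begin{proof}
In case (a), satisfiability is expressed by a monadic second-order sentence over $(\Nat,<)$ with a bounded number of quantifier alternations. On such sentences B\"uchi's procedure \cite{Buchi} is elementary. Part (b) combines Theorem~\ref{thm:dec} and Lemma~\ref{lem:lower}.

In case (c), either Lemma~\ref{lem:define} applies, or $F$ consists of dilations whose slopes generate a non-cyclic group. Hardness follows from Lemma~\ref{lem:succ} or Lemma~\ref{lem:rot}, respectively. Membership in $\Pi^0_1$ was shown in \cite{HVW}; it also follows from propositional compactness, applied to the ground instances. The last claim follows from Lemma~\ref{lem:rational}.
\end{proof}

\begin{remark}
Part (b) tolerates neither the prefix $\forall^*\exists^*$ nor binary predicates. With that prefix, the proof of Lemma~\ref{lem:succ} can use the premise $x<y\wedge\forall z.\neg(x<z<y)$ in place of $\sigma$. With binary predicates, Horn clauses can simulate a two-counter machine directly on the pairs $(f^i(1),f^j(1))$.
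\end{remark}

\subsection{The same terms over the reals}

Boigelot, Fontaine, and Vergain \cite{BFV} showed that over $\Real$ the order and translations are already undecidable with a unary predicate, if quantifiers may alternate. For universal sentences the boundary lies elsewhere, and it differs from the one over $\Nat$.

\begin{theorem}\label{thm:reals}
Let $F$ be a finite set of operations, interpreted over $\Real$. If $F$ contains only translations, or is tree-like with $\alpha=\beta$, then satisfiability of $\exists^*\forall^*$ $F$-sentences is decidable. Otherwise it is undecidable, already for Horn clauses with one unary predicate.
\end{theorem}
\begin{proof}
The clauses of Lemma~\ref{lem:rot} have the same least interpretation over $\Real$ as over $\Nat$. This settles sets of dilations with a non-cyclic group. In the other undecidable cases some term is a dilation, and some atom is equivalent to $y=x+\rho$ for a rational $\rho>0$. For sums and translations this was seen in Lemma~\ref{lem:define}. For $\alpha<\beta$ use $\ell(y)=r(x)$, with $\ell$ and $r$ as in the proof of that lemma. Chaining such atoms makes $\rho$ an integer. The proof of Lemma~\ref{lem:succ} now works with steps $+\rho$ instead of $+1$ and with $t_0\geq2\rho$, since $h(x+\rho)=h(x)+A\rho$.

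Next let $F$ consist of translations, and take a model with witnesses for the existential variables. Call the set of predicates that hold at a point its color. The fractional parts of the witnesses and numerals, together with $0$, cut $[0,1)$ into finitely many open intervals $G$. Fix a non-principal ultrafilter on each $G$. For $n\in\Int$, give all of $n+G$ the color that $n+s$ has for almost all $s\in G$.

The result is still a model. Otherwise, some tuple falsifies the matrix, and the values of its terms have finitely many integer parts $n$. In each $G$ there are infinitely many $s$ such that the old and new colors of $n+s$ agree for all these $n$. Move the fractional parts of the tuple to such points, keeping their order. This falsifies the matrix in the old model.

So it suffices to look for models that are constant on each $n+G$. Such a model is a coloring of $\Int$ with finitely many colors. The truth of the matrix depends only on integer parts and on the order of the fractional parts and cut points. Hence satisfiability is expressible in the monadic theory of $(\Int,<)$, which is decidable by \cite{Buchi}.

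Finally, let $F$ be tree-like with $\alpha=\beta$. The map $x\mapsto\log_b|x+\alpha|$ turns the half-lines on both sides of the fixed point $-\alpha$ into two copies of $\Real$, on which $F$ acts by integer translations. For the images of the numerals, the integer parts and the order of the fractional parts are computable. After guessing the color of $-\alpha$, the preceding argument applies to the two copies.
\end{proof}

\section{Consequences for verification}\label{sec:verif}

As pointed out in \cite{HVW}, an array over a finite set of values amounts to finitely many unary predicates. Theorem~\ref{thm:main} therefore says exactly which index terms can be admitted in a decidable universal logic of such arrays with index comparisons.

The most familiar tree-like set consists of $\ell(x)=2x+1$ and $r(x)=2x+2$, which address the children in a binary heap. The heap invariant
\[ \forall x.\;\bigl(2x+1<n\to a[x]\leq a[2x+1]\bigr)\wedge\bigl(2x+2<n\to a[x]\leq a[2x+2]\bigr) \]
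lies outside the array property fragment \cite{BMS}. To reason about it one also needs ordered data and updates of the size $n$. Both can be added.

A \emph{heap sentence} is an $\exists^*\forall^*$-sentence about unary predicates and arrays $\Nat\to\Rat$. Its universal variables are indices, and its existential variables are indices or rational data values. Index terms are built from variables, numerals, $\ell$, and $r$. The admitted atoms are
\begin{enumerate}[label=(\roman*)]
\item all $\{\ell,r\}$-atoms,
\item $y'=y+1$ for existential index variables $y,y'$, and
\item comparisons by $<$ or $=$ among data variables and reads $a[t]$, provided that the atom contains at most one universal variable.
\end{enumerate}
Heap invariants, their negations, and array updates are heap sentences. Sortedness in its usual two-variable form is excluded by (iii).

\begin{proposition}
Satisfiability of heap sentences is decidable.
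\end{proposition}
\begin{proof}
Guess the truth values of the atoms (ii). A false one is expressed by $y'\leq y\vee\exists z.\,y<z<y'$. For a true one, note that $\ell(u+1)=r(u)+1$. It follows that $y'=y+1$ holds if and only if $y<y'\leq r(y)$ and there is a pair $(u,u')$, equal to $(0,1)$ or to some $(\ell(v),r(v))$, with $y\in\{r^m(u):m\geq0\}$ and $y'\in\{\ell^m(u'):m\geq0\}$. Here the two inequalities force the exponents to agree. With a new predicate $M$, the first membership is expressed by
\[ M(u)\;\wedge\;\forall x.\,M(x)\to x=y\vee\bigl(x<y\wedge M(r(x))\bigr), \]
and the second likewise.

Replace each read $a[t]$ without a universal variable by a new existential data variable $v$, and add $\forall x.\,x=t\to a[x]=v$. Let $B_x$ consist of all data variables and of the array cells at the nodes at most $L$ levels below $x$, including $x$. Here $L$ bounds the nesting of terms. Every data atom now compares two members of $B_x$, where $x$ is its universal variable, or $0$ if it has none.

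Use new unary predicates to assign a total preorder on $B_x$ to every $x$. Require that the preorders of a node and of each of its children agree on their common elements, and replace the data atoms by these predicates. Any rational-valued arrays yield such a family of preorders. Conversely, given a family, assign values to $B_0,B_1,\ldots$ in turn. For $x>0$, the members of $B_x$ that already have values all belong to the set of the parent of $x$. Since $\Rat$ is dense and has no endpoints, the assignment extends to $B_x$. So Theorem~\ref{thm:dec} applies.
\end{proof}

\section{Conclusion}

We have classified all finite sets of Presburger terms by the decidability of the universal fragment with order, numerals, and unary predicates. Over the natural numbers, once we go beyond translations, undecidability has exactly two causes: an existential definition of the successor, or two multiplicatively independent slopes. If both are absent, the fragment embeds into a tree with the breadth-first order, and its $\exists^*\forall^*$-extension is $\HAck$-complete.

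Two questions remain. For tree-like sets we have not determined the exact complexity of the purely universal fragment, which is non-elementary and lies in $\HAck$. Also, our classification concerns sets of terms. It does not cover languages that admit a relation such as $2y=3x$ without admitting the terms $2y$ and $3x$ separately.

\end{document}
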